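# The Cost of Top-k Identification with Biased LLM Judges: Eight Rates for All Bias Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Trusted labels can correct a panel of biased LLM judges, but the number needed depends on what is assumed about the bias. We determine the minimax cost of top-$k$ identification for **every** bounded class of judge biases. At each sufficiently small fixed gap, the cost is $\Theta(c_JN\log(k/\delta)+c_hR)$, uniformly in the number of candidates $N$, the target size $k$, the error probability $\delta$, and the two query prices. The label rate $R$ is one of eight functions:

$$0,\quad \log\tfrac1\delta,\quad \log\tfrac k\delta,\quad \log\tfrac N\delta,\quad k\log\tfrac1\delta,\quad k\log\tfrac1\delta+\log N,\quad N\log\tfrac1\delta,\quad N\log\tfrac k\delta .$$

All eight occur, and explicit combinatorial patterns in the class decide which applies. One procedure attains the optimal order in both channels without knowing the gap or the prices. The constants depend on the class and the gap, and the procedure need not be computationally efficient.

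## 1 Introduction

An evaluation pipeline can score every candidate model with LLM judges, but it can buy only a few trusted labels, called anchors. Xie, Shi, Shen, Ma, and Jing [1] characterize the cost of certifying a top-$k$ set when judge bias is linear in known features. They list that assumption among their main limitations. An evaluator usually has weaker information: judges prefer longer answers, they prefer some unknown length, or one submission may have been tuned to please them.

Similar assumptions can have very different prices. If bias increases with length in an otherwise unknown way, about $\log k$ anchors suffice, however many candidates there are. If it increases with both length and formatting, about $N\log k$ are necessary, as if there were no judges. This leads to a general question:

> For an arbitrary assumption about judge bias, what does it cost to certify the top $k$?

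**Main results.** We describe the patterns of bias that judge scores cannot reveal (Section 4). Each pattern forces a specific number of anchors, and we prove that there is no other obstruction (Section 5). The matching procedure reduces the roster to a shortlist and then calibrates it. It uses no more judge queries, in order, than would be needed if the bias were known (Section 6). The classification gives necessary and sufficient conditions for judges to save labels (Section 7).

**Roadmap.** Appendix A converts patterns into hard instances. Appendix B converts their absence into algorithms. Appendix C verifies the examples.

## 2 Related Work

**Top-k identification.** Without structure, the worst-case sample size at fixed accuracy is $\Theta(N\log(k/\delta))$ [2, 3]. Our change-of-measure arguments follow [4].

**Cheap proxies and LLM judges.** The closest work is [1], whose observation model and gauge viewpoint we adopt. Multi-fidelity identification assumes known bounds on the bias [5]. Ao et al. [6] correct unrestricted bias through selective audits. Xu et al. [7] study the non-identifiability of covariate bias. Each of these works fixes a bias model, whereas we classify all bounded ones.

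**Structured bandits.** Cheshire et al. [8] obtain thresholding rates under several shape constraints. Hanneke and Wang [9] characterize noisy bandit learnability, with an exponential range of possible query complexities. Brukhim et al. [10] rule out a combinatorial dimension for bandit learnability on a fixed action set. We take the worst case over rosters and allow anchors only on the roster, which makes a combinatorial answer possible.

**Query learning.** The closest earlier classification is Moshkov's: determining $n$ attributes from an infinite binary family takes $\Theta(\log n)$ or $n$ noiseless queries in the worst case [11]. Our problem is to select a set using two noisy channels. Its cost depends on the sign of the hidden errors and separately on $k$ and $N$. Two of our patterns are one-sided versions of the star number [12]. Proof techniques are credited where they are used.

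## 3 Problem Setup

**Model and notation.** A *bias class* $\mathcal B$ is any nonempty set of maps $b:\mathcal X\to[-1,1]^M$, where $\mathcal X$ is a set of descriptors and $M$ is the number of judges. A *roster* is a known list $x_1,\dots,x_N\in\mathcal X$, with repetitions allowed. The unknown instance is $(\mu,b)\in\mathbb R^N\times\mathcal B$. A judge query and an anchor on arm $i$ return, respectively,

$$\mu_i\mathbf 1+b(x_i)+\mathcal N(0,\Sigma),\qquad \mu_i+\mathcal N(0,\sigma^2).$$

Here $\Sigma\succ0$ and $\sigma>0$ are known, and the noise is independent across queries. The prices are $0<c_J\le c_h$. The model of [1] has $b(x)=W\phi(x)$ with $\phi$ known.

We take $1\le k\le N/2$ and $\delta\le1/10$. Larger $k$ reduces to this case by negating the scores and the class. Write

$$\ell=\log(1/\delta),\qquad\lambda=\log(k/\delta).$$

**Goal.** The *gap* of an instance is its $k$th largest quality minus its $(k+1)$st. Fix $\varepsilon>0$. We consider two objectives.

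* **Exact.** On every instance with positive gap, the procedure stops almost surely and returns the top $k$ with probability at least $1-\delta$. Its cost is the supremum of expected spending over rosters and instances with gap at least $\varepsilon$.
* **Approximate.** On every instance, with probability at least $1-\delta$, the procedure returns a $k$-set $S$ that is *$\varepsilon$-correct*, meaning $\min_S\mu\ge\max_{S^c}\mu-\varepsilon$. Its cost is the supremum over all rosters and instances.

The *minimax cost* is the infimum over procedures. Implicit constants depend only on $\mathcal B,\varepsilon,M,\Sigma,\sigma$.

## 4 Identifiability: Hidden Families and Patterns

Split a bias into a *correction* and a *disagreement*:

$$f_b=-b_1,\qquad d_b=b-b_1\mathbf 1 .$$

The judge laws determine $y_i=\mu_i-f_b(x_i)$ and $d_b(x_i)$, and nothing else. Quality is $y_i+f_b(x_i)$. Anchors must therefore distinguish corrections that have the same disagreement.

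**Definition 1 (Hidden family).** A finite set $V\subset[-1,1]^s$ is *$\eta$-hidden* if there are $x_1,\dots,x_s\in\mathcal X$ and biases $b_v\in\mathcal B$, $v\in V$, such that

$$|f_{b_v}(x_i)-v_i|\le\eta,\qquad\|d_{b_v}(x_i)-d_{b_{v'}}(x_i)\|_\infty\le\eta$$

for all $i,v,v'$. It is *hidden* if this holds for every $\eta>0$.

Hidden families remain hidden under limits, removal of vectors, and deletion, permutation, or repetition of coordinates.

The *$(a,c,a')$-comb* of size $s$ consists of the vectors

$$v^j=(a,\dots,a,\ c,\ a',\dots,a'),\qquad j=1,\dots,s,$$

with $c$ in position $j$. A triple is *persistent* if its combs of all sizes are hidden. Two vectors are *$\gamma$-incomparable* if each exceeds the other by at least $\gamma$ in some coordinate.

**Table 1: Patterns and the anchor terms they force.**

| Pattern | Present in $\mathcal B$ when | Term |
|---|---|---|
| Gauge | Some hidden pair has $v_1-v_2\ne v'_1-v'_2$ | $\ell$ |
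| Step | Some persistent triple has $a\ne a'$ | $\log k$ (approximate objective only) |
| Seesaw | For some $\gamma>0$, there are arbitrarily large hidden families of pairwise $\gamma$-incomparable vectors | $\log k$ (exact objective only) |
| Peak | Some persistent triple has $c>\max(a,a')$ | $\log N$ |
| Impostor | Some persistent triple has $c<a=a'$ | $k\ell$ |
| Sleeper | Some persistent triple has $c>a=a'$ | $N\ell$ |
| Cube | For some $a<c$, every $\{a,c\}^s$ is hidden | $N\lambda$ |

The definitions give several implications. A cube gives a sleeper and an impostor, and a sleeper is a peak. A persistent triple with $c>\max(a,a')$ or $c<\min(a,a')$ gives a seesaw. Every pattern gives a gauge.

**Example 2 (One misjudged model).** With one judge, the biases $\frac12\mathbb 1\{x=t\}$, $t\in\mathbb R$, form an impostor: one descriptor is overrated. Their negatives form a sleeper. An overrated model matters only if it is selected, while an underrated model may be anywhere among those rejected.

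## 5 Matching Cost Complexity

For either objective, let $R$ be the sum of the applicable terms in Table 1 whose patterns are present.

**Theorem 3 (Classification of minimax cost).** *For every bias class there is $\varepsilon_0>0$ such that, for each $0<\varepsilon\le\varepsilon_0$ and either objective, the minimax cost is*

$$\Theta\big(c_JN\log(k/\delta)+c_hR\big).\tag{1}$$

*The constants do not depend on $N,k,\delta,c_J,c_h$. Every procedure with finite cost needs $\Omega(R)$ expected anchors in the worst case. Up to constants, $R$ is one of*

$$0,\quad\ell,\quad\ell+\log k,\quad\ell+\log N,\quad k\ell,\quad k\ell+\log N,\quad N\ell,\quad N\lambda,$$

*and each of these occurs.*

The theorem imposes no convexity, smoothness, or dimension condition. It shows, for example, that no bias assumption has anchor rate $\sqrt N$, $\log^2N$, $k\log k$, or $k\log N$ at small gaps.

## 6 Algorithm: Shortlist and Calibrate

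**Theorem 4 (Simultaneous upper bounds).** *For every class and every $\varepsilon>0$, the approximate objective can be met with deterministic budgets of $O(N\lambda)$ judge queries and $O(R)$ anchors. The exact objective can be met with these budgets in expectation, by a procedure that does not know $\varepsilon$.*

**Algorithm 1** (approximate objective).

1. If there is a cube, run halving with anchors and return its answer.
2. Estimate each arm's judge mean from $O(\lambda)$ queries.
3. If there is no gauge, finish with judge queries alone.
4. If there is no sleeper, reduce the roster to $O(k)$ arms. This takes $O(\log N+\ell)$ anchors if there is a peak, and none otherwise.
5. Calibrate the remaining $n$ arms and select $k$ of them. This takes $O(n\ell)$ anchors if there is a sleeper or an impostor. Otherwise it takes $O(\log n+\ell)$ if there is a step, and $O(\ell)$ if there is not.

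The budget in Step 2 is too small to estimate every judge mean accurately. The estimated disagreements may then be inconsistent with every member of $\mathcal B$. We therefore treat each bias as a partial function, defined only where it matches the estimates, and use further judge queries to remove badly estimated arms as they become relevant.

The exact procedure verifies a proposed set by locating its worst member and its best rival.

## 7 Bias Structure and Design Rules

**Table 2: Anchor rates for both objectives.** Scalar biases refer to one judge.

| Assumption | Rate |
|---|---|
| On every arm, a strict majority of judges is unbiased | $0$ |
| Bias is linear in known, bounded, nonconstant features | $\ell$ |
| Bias is nondecreasing in one feature | $\ell+\log k$ |
| $b(x)=\frac12\mathbb 1\{x<t\}-\frac12\mathbb 1\{x=t\}$ for an unknown cutoff $t$ | $\ell+\log N$ |
| Bias is unimodal in one feature | $k\ell$ |
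| One of the preceding two assumptions holds | $k\ell+\log N$ |
| Bias is a sum of nondecreasing functions of two separate features | $N\ell$ |
| Bias is jointly nondecreasing in two features | $N\lambda$ |
| Bias has rank one with an unknown feature, for any $M$ | $N\lambda$ |

**Corollary 5 (When judges save labels).** *Fix $k$, $\delta$, and $\varepsilon\le\varepsilon_0$. Then $o(N)$ anchors suffice exactly when there is no sleeper, and in that case $O(k\ell+\log N)$ suffice. A number independent of $N$ suffices exactly when there is no peak.*

**Corollary 6 (Symmetric convex assumptions).** *If $\mathcal B$ is convex and $\mathcal B=-\mathcal B$, its rate is $0$, $\ell$, $N\ell$, or $N\lambda$.*

The four intermediate rates thus require asymmetric or nonconvex knowledge. For label cost, the decisive assumption is one that excludes an isolated underrated model.

## 8 Discussion and Limitations

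**Worst-case scope.** The rates are minimax over rosters, so a particular roster may be easier. They complement the instance-dependent constant of [1]. We do not determine the optimal dependence on $\varepsilon$ or on parameters of the class.

**Computation.** The procedure uses covers and finite games derived from $\mathcal B$. We claim no running-time bound.

**Noise model.** Anchors are unbiased and independent of judge noise. Variance reduction from scoring the same item in both channels lies outside this model.

## A Proof of the Lower Bound

### A.1 Change of measure

Fix a procedure with finite cost. Its expected number of judge queries is at most some $J$ on all instances over which cost is maximized.

Let $V\subset[-1,1]^N$ be hidden, and choose offsets $y\in\mathbb R^N$. Take descriptors and biases as in Definition 1. Let $\mathbb P_v$ denote the law on the instance $(y+v,b_v)$. The judge mean at arm $i$ is

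$$(y_i+v_i-f_{b_v}(x_i))\mathbf 1+d_{b_v}(x_i),$$

which varies with $v$ by at most $3\eta$ in each coordinate. Choose $\eta$ so small that $J$ judge queries contribute at most $0.01$ to any KL divergence.

Let $n_i$ count anchors on arm $i$. The stopped change-of-measure inequality [4, Lemma 1] gives

$$\sum_i\mathbb E_v[n_i]\frac{(v_i-v'_i)^2}{2\sigma^2}+0.01\ge\mathrm{kl}\big(\mathbb P_v(E),\mathbb P_{v'}(E)\big)\tag{2}$$

for any event $E$ about the output. We use it only for instances $v$ on which cost is bounded. Nontermination under $v'$ counts as the complement of $E$. There are two consequences.

**(a)** If $v$ and $v'$ have disjoint sets of correct answers, the right side can be made at least $\log(1/(2.4\delta))$. The coordinates where they differ then receive $\Omega(\ell)$ expected anchors under $v$.

**(b)** If $m$ vectors have pairwise disjoint sets of correct answers, one such set has probability at most $1/m$ under a fixed $v'$. The right side is then at least $0.9\log m-\log2$. Some instance needs $\Omega(\log m)-O(1)$ anchors.

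A construction with $k'\le k$ winners and at most $N-k$ losers can be padded to size $N$. Repeat its first coordinate, give $k-k'$ copies very high offsets, and give the other copies very low offsets. We take $\varepsilon_0$ smaller than all the margins below, which depend only on $\mathcal B$.

### A.2 The patterns

**Gauge.** Offset the two coordinates so that their order differs under $v$ and $v'$. Then (a) gives $\Omega(\ell)$. Since every pattern gives a gauge, this also absorbs the $O(1)$ in (b).

**Peak.** Use a comb of size $N-k+1$, zero offsets, and one winner. Arm $j$ wins under $v^j$, so (b) gives $\Omega(\log N)$.

**Sleeper and impostor.** Deleting one coordinate of a comb shows that the constant vector $a$ and its single-coordinate changes to $c$ form a hidden family. Give arm 1 offset $(c-a)/2$ and the others offset zero.

For a sleeper, use $N-k+1$ arms and one winner. For an impostor, use $k+1$ arms and $k$ winners. Changing any coordinate $i\ge2$ changes the answer, and all gaps are $|c-a|/2$. Apply (a) at the constant vector and sum over $i$. This gives $\Omega(N\ell)$ and $\Omega(k\ell)$, respectively.

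**Cube.** Let $v^D$ equal $c$ on $D$ and $a$ elsewhere, and use zero offsets. For $|D|=k+1$ and $i\in D$, apply (2) with $v=v^{D\setminus i}$, $v'=v^D$, and the event that the output is $D\setminus i$. These $k+1$ events are disjoint. By Jensen's inequality, the right sides average at least $0.9\log(k+1)-\log2$.

Now average over $D$. For a uniform $k$-set $S$ and a uniform $i\notin S$, the mean of $\mathbb E_{v^S}[n_i]$ is at least $\Omega(\log k)-O(1)$. Sum over $i\notin S$ and combine with the sleeper bound to obtain $\Omega(N\lambda)$.

**Step, approximate objective.** Reverse the comb if necessary so that $\gamma=a-a'>0$. Its odd vectors, restricted to even coordinates, form hidden threshold vectors. Keep $k$ coordinates and duplicate each. Give one copy offset $\gamma/2$ and the other offset zero.

Take a threshold with $j$ leading entries $a$, where $k/2<j<k$. There are four quality levels, spaced by $\gamma/2$, and the upper two each contain $j$ arms. A correct $k$-set contains the highest level and lies within the upper two. Its positively offset arms are therefore exactly the first $j$. Apply (b) to obtain $\Omega(\log k)$.

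**Seesaw, exact objective.** Assume $k\ge4$ and put $s=\lfloor k/2\rfloor$. In a large hidden incomparable family, choose coordinates $x_{ij}$ with $v^i(x_{ij})\ge v^j(x_{ij})+\gamma$.

Partition $[-1,1]$ into cells of length at most $\gamma/20$. Ramsey's theorem for pairs and triples gives indices $0,\dots,s+1$ for which the cell of $v^m(x_{ij})$ depends only on the relative order of $m,i,j$.

For $i<j$ there are at most five such cells. Between those for $m=i$ and $m=j$, they miss an interval of length at least $\gamma/6$. Offset the coordinate to put that interval's midpoint at zero. Call an arm *high* if its quality is positive. For $m\in[s]$, there are two cases.

* If $x_{ij}$ is low when $i<m<j$, use the coordinates $x_{i,s+1}$, $i\in[s]$. The high set is $\{m\}$ for all $m$, or $\{m,\dots,s\}$ for all $m$.
* Otherwise use $x_{0,j}$, $j\in[s]$. The high set is $[s]\setminus\{m\}$ for all $m$, or $\{m+1,\dots,s\}$ for all $m$.

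These high sets are distinct. Their sizes are constant or decrease by one as $m$ increases. By symmetry, the coordinates with $i>j$ give distinct high sets whose sizes are constant or increase by one.

Use a constant-size family if there is one, and use both families otherwise. We obtain $s$ distinct high sets of equal size on at most $k$ arms, with gap at least $\gamma/6$. Padding and (b) give $\Omega(\log k)$.

### A.3 The judge term

Fix any roster and bias. A query of either kind on arm $i$ contributes $O((\mu_i-\mu_i')^2)$ to the divergence between two quality vectors. Repeat the sleeper and cube arguments with $c-a=1$, varying only $\mu$ and counting all queries. They give $\Omega(N\lambda)$ queries, each costing at least $c_J$. The maximum of these finitely many lower bounds has the order of (1). ∎

## B Proof of the Upper Bound

We first treat the approximate objective, for any $k\le N$. It suffices to obtain accuracy $O(\gamma)$ and failure probability $O(\delta)$, with absolute constants, and then rescale $\gamma$ and $\delta$. If a required choice does not exist, the procedure returns an arbitrary answer. This happens only on the failure events counted below. Estimates are rounded to countable grids, so choices raise no measurability issue.

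### B.1 Forbidden configurations

Let $z_i$ estimate the judge mean of arm $i$, with sup-norm error $e_i$. Put

$$\hat y_i=z_{i1},\qquad\hat d_i=z_i-\hat y_i\mathbf 1,\qquad f^*(i)=f_b(x_i),$$

where $b$ is the true bias. Then $|\mu_i-\hat y_i-f^*(i)|\le e_i$.

For $\rho>0$, let $F$ consist of all partial functions obtained by restricting some $f_{b'}$, $b'\in\mathcal B$, to a set of arms satisfying

$$\|d_{b'}(x_i)-\hat d_i\|_\infty\le10\rho .$$

It contains the restriction of $f^*$ to any set of arms with $e_i\le5\rho$. The next lemma is uniform in the roster and the estimates.

**Lemma 7.** *For each $\gamma>0$ there are $s$ and $0<\eta<\gamma/4$ such that, whenever $\rho\le\eta$, each hypothesis below excludes the stated configuration from $F$. A configuration requires all values mentioned to be defined.*

1. *No gauge: $|f(i)-f(j)-f'(i)+f'(j)|\ge\gamma$.*
2. *No peak: $s$ functions and arms with $f_j(i_j)\ge f_j(i_l)+\gamma$ for $l\ne j$.*
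3. *No sleeper: $s$ functions, arms, and numbers $g_j$ with $f_j(i_j)\ge g_j+\gamma$ and $|f_j(i_l)-g_l|\le\eta$ for $l\ne j$. No impostor: the same with $f_j(i_j)\le g_j-\gamma$.*
4. *No cube: $s$ arms and levels $a_j+\gamma\le c_j$ in $[-1,1]$ such that $F$ approximates every point of $\prod_j\{a_j,c_j\}$ within $\eta$.*
5. *No seesaw: $s$ pairwise $\gamma$-incomparable total functions.*
6. *No step, sleeper, or impostor: $s$ total functions at pairwise sup-distance at least $\gamma$.*

*Proof.* Suppose a configuration occurs with $s\to\infty$ and $\eta\to0$. Its vectors of values are $20\eta$-hidden.

In case 1, take a convergent subsequence. In case 5, keep any fixed number of functions and their witnessing coordinates, and do the same. In case 4, pigeonhole the level pairs into cells of shrinking diameter, pass to subcubes of growing size, and take a limit.

In cases 2 and 3, color each pair $l<j$ by

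$$\big(f_j(i_l),\ f_j(i_j),\ f_l(i_j)\big),$$

rounded to mesh $1/m$. Ramsey's theorem gives a homogeneous set of size $m+1$. Dropping its first index leaves an $O(1/m)$-hidden comb of size $m$. Any limit of these triples is persistent. In case 2 it has $c\ge\max(a,a')+\gamma$. In case 3, a middle column shows that $a=a'$ and that $c-a$ has the required sign.

Case 6 uses an extraction like that in [13]. In a large separated family, choose an arm $i_1$ where two members differ by at least $\gamma$. Keep the members in the most popular cell of a fixed partition of mesh $\gamma/4$. One of the original two, $f_1$, is at distance at least $\gamma/4$ from that cell. Repeat within the retained family.

Each step retains a fixed fraction of the family. We obtain arbitrarily long sequences with $|f_j(i_l)-f_l(i_l)|\ge\gamma/4$ for $l<j$. The same Ramsey argument gives a persistent triple with $c\ne a$. This is a step, sleeper, or impostor. ∎

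A *reading* of arm $i$ averages anchors, subtracts $\hat y_i$, and rounds to a finite grid in $[-1,1]$. If $e_i\le5\rho\le\alpha/4$, then $O(\alpha^{-2}\log(2/\beta))$ anchors give a reading within $\alpha$ of $f^*(i)$, except with probability $\beta$.

We use finitely many margins and reading accuracies, none depending on $\rho$. Choose $\rho$ last, below one twentieth of all of them and of the corresponding tolerances in Lemma 7.

### B.2 Prediction, nets, and witnesses

The next proof combines the counting potential of [14, 15] with weighting for false answers [16].

**Lemma 8 (Prediction and covers).** *Assume no cube and fix $\gamma>0$. Take $\eta$ from Lemma 7 and a finite grid $\Gamma\subset[-1,1]$ of mesh at most $\eta/2$. On any $n$ arms there is a deterministic online predictor with the following property.*

*On input $(i_t,a_t)$ with $a_t\in\Gamma$, call the round a mistake if $|g_t(i_t)-a_t|>\gamma$. For $f\in F$, call it a lie if $f(i_t)$ is undefined or differs from $a_t$ by more than $\eta$. For every sequence and every $f$,*

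$$\#\text{mistakes}\le C\log(2n)+5\,\#\text{lies}.$$

*Consequently, for every $\gamma>0$, $F$ has a $\gamma$-cover of size $\exp(O(\log^2(2n)))$. This is a set of total functions that approximates each $f\in F$ within $\gamma$ on its domain.*

*Proof.* A *box* is a set of arms, possibly empty, with a pair of grid levels at least $\gamma$ apart at each arm. A set $G\subseteq F$ *fills* it if every corner is approximated within $\eta$ by a member of $G$. Let $v(G)$ count the boxes filled. Then $v(G)\ge1$ for nonempty $G$, and Lemma 7 gives $v(F)\le(1+n|\Gamma|^2)^s$.

Let $G^{i,a}$ consist of the members defined at $i$ and within $\eta$ of $a$ there. If $|a-c|\ge\gamma$, then

$$v(G^{i,a})+v(G^{i,c})\le v(G).\tag{3}$$

Indeed, a box filled by either set avoids $i$, since $4\eta<\gamma$. A box filled by both extends, using the levels $a,c$ at $i$, to an additional box filled by $G$.

Maintain weighted sets $(G,w)$, starting with $(F,1)$. Put

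$$W=\sum w\,v(G),\qquad W(i,a)=\sum w\,v(G^{i,a}).$$

At arm $i$, predict a maximizer of $W(i,\cdot)$. On a mistake $(i,a)$, inequality (3) gives $W(i,a)\le W/2$. Replace each $(G,w)$ by $(G^{i,a},w)$ and $(G,w/4)$. This multiplies $W$ by at most $3/4$. Some set containing $f$ always has weight at least $4^{-\#\text{lies}}$, which proves the mistake bound.

For the cover, feed the predictor rounded values of $f$ while any of them causes a mistake. The final predictor is within $2\gamma$ of $f$ and is determined by $O(\log(2n))$ pairs. Count these sequences and rescale $\gamma$. ∎

**Lemma 9 (Nets).** *Assume no cube. For $\gamma,\kappa>0$ there is $n_0$ such that every distribution $p$ on arms has a set $H\subseteq\operatorname{supp}p$, with $|H|\le n_0$, satisfying*

$$p\{\hat y+f\ge\theta\}\ge\kappa\quad\Longrightarrow\quad\max_H(\hat y+f)\ge\theta-\gamma$$

*for all total $f\in F$ and all $\theta$.*

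*Proof.* We use double sampling [17]. Draw two samples of size $n\ge8/\kappa$. If the first fails for some $(f,\theta)$, then with probability at least $1/2$ the second has $\kappa n/2$ points with $\hat y+f\ge\theta$.

Take a $\gamma/2$-cover on the combined sample. For some member $g$, a superlevel set of $\hat y+g$ contains those points and misses the first sample. Under random swaps of paired sample points, each fixed set does this with probability at most $2^{-\kappa n/2}$. The first sample therefore fails with probability at most

$$2(2n+1)\exp(O(\log^2n))\,2^{-\kappa n/2},$$

which is below one for a sufficiently large constant $n$. ∎

**Lemma 10 (Witness distributions).** *Assign an arm $i(f)\in A$ and a set $D(f)\subseteq A$ to each member of a family. Suppose there is no list $f_1,\dots,f_s$ with $i(f_l)\notin D(f_j)$ for all $l\ne j$. Then some distribution $p$ on $A$ has $p(D(f))\ge s^{-2}$ for every $f$.*

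*Proof.* There are finitely many pairs $(i(f),D(f))$. Draw $s$ independently from any distribution on them. A union bound gives $\mathbb P(i(f_1)\in D(f_2))\ge s^{-2}$. Some fixed arm thus lies in $D(f_2)$ with at least that probability. Apply the finite minimax theorem. ∎

### B.3 Inaccurate judge estimates

Fix a top-$k$ set $S^*$. Call arm $i$ *accurate* if $e_i\le\rho$ and *sound* if $e_i\le3\rho$. Let $f^\circ\in F$ be the restriction of $f^*$ to sound arms.

Put $u=\lceil2\log_3(100k/\delta)\rceil$. Use $O(\lambda)$ judge queries per arm to ensure $\mathbb P(e_i>\rho/2)\le9^{-u}$. Except with probability $O(\delta)$,

$$e_i\le\rho/2\ \text{ on }S^*\cup\{1\},\qquad\#\{\text{unsound arms}\}\le3^{-u}N.\tag{4}$$

Condition on estimates satisfying (4).

**Probes.** A *probe* averages $O(1)$ fresh judge vectors and succeeds if the average is within $2\rho$ of $z_i$. Choose the constant so that accurate arms succeed with probability at least $3/4$ and unsound arms with probability at most $1/4$.

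A *pass* starts a counter at $u$ for each arm. A successful probe adds one and a failed probe subtracts one. The arm *dies* when its counter reaches zero. This is a random-walk test of the kind used in [18].

An accurate arm dies with probability at most $3^{-u}$. Thus $S^*$ survives a pass except with probability $\delta/100$.

For an unsound arm, let $\tau_i$ be the death time along its potential sequence of probes. If $X_t$ is its counter, $(2/\sqrt3)^t3^{X_t/2}$ is a supermartingale. Hence $\mathbb Ee^{\tau_i/7}\le3^{u/2}$. By (4) and Markov's inequality, $\sum_{\text{unsound}}e^{\tau_i/7}\le N$ except with probability $\delta/100$. In particular,

$$\sum_{\text{unsound}}\tau_i\le7N,\qquad\max_{\text{unsound}}\tau_i\le L:=\lceil7\log N\rceil.\tag{5}$$

**Draws.** Fix a constant $\beta>0$ and $T\ge\ell/\beta^2$. We make $T$ *draws* within one pass. Each uses a rule, chosen from the past, that assigns a distribution $p_A$ on $A$ to each alive set $A$.

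A draw samples and probes an arm from $p_A$ a total of $B=\lceil7N/(\beta T)\rceil$ times, updating $A$ after each death. It returns the pair $(A,i)$ at an independent uniform step. All draws together use $O(N+T)$ judge queries.

Given the history just before the selected step, the returned arm has law $p_A$. Given instead the whole block without the selected index, it is unsound with probability equal to the block's unsound fraction. Under (5), these fractions sum to at most $\beta T$. Azuma's inequality gives, except with probability $O(\delta)$,

$$\text{at most }2\beta T\text{ returned arms are unsound.}\tag{6}$$

**Refreshing.** To *refresh* $n$ arms, re-estimate their judge means so that all are accurate except with probability $\delta$, and rebuild $F$ on them. Then $f^*$ is a total member of $F$.

Refreshing costs $O(n\log(n/\delta))$ judge queries. This is $O(N\lambda)$ whenever $n\le N$ and $n=O(k(\log N+\ell))$. The claim is immediate for $n\le\sqrt N$, and $n>\sqrt N$ forces $\log N=O(\lambda)$.

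**Lemma 11 (Audit).** *Assume no cube. Fix $\eta,\kappa>0$ and distributions $q_{g,A}$ on $A$, indexed by predictors and alive sets. With $T=O(\log N+\ell)$ draws and constant-cost readings, we obtain pairs $(g_t,A_t)$ such that, except with probability $O(\delta)$, at least $9T/10$ satisfy*

$$q_{g_t,A_t}\{i:\ i\text{ is unsound or }|f^*(i)-g_t(i)|>\eta\}<\kappa.\tag{7}$$

*Proof.* Run Lemma 8 with margin $\eta/2$, and put $\beta=\kappa/500$. In round $t$, draw using $q_{g_t,\cdot}$. Feed the predictor a reading of the returned arm, at that lemma's tolerance and with failure probability $\beta$. By (6) and Azuma's inequality, there are at most $4\beta T$ lies relative to $f^\circ$.

Call a round a *hit* if its arm belongs to the set in (7). Every hit is a lie or a mistake, so there are at most $C\log(2N)+24\beta T$ hits. If $m$ rounds violate (7), Azuma's inequality gives at least $\kappa m-\beta T$ hits. Thus

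$$m\le C\log(2N)/\kappa+T/20\le T/10$$

when $T$ is a large enough multiple of $\log N+\ell$. ∎

After a refresh, the lemma applies with no probes and with all arms kept alive.

### B.4 Halving and finishing with judges

A set $H$ with $|H|\ge k$ is an *$\alpha$-shortlist* if its $k$th largest quality is at least $\max_{H^c}\mu-\alpha$. It suffices that $H$ contain $S^*$, or contain $k$ arms of quality at least $\max_{S^*\setminus H}\mu-\alpha$.

Passing to an $\alpha$-shortlist lowers the $k$th largest quality by at most $\alpha$. The errors of successive shortlists therefore add. An $\alpha$-shortlist of size $k$ is $\alpha$-correct.

**Lemma 12 (Halving, after [2]).** *Suppose each entry of $\psi\in\mathbb R^N$ can be estimated within $\alpha$, with failure probability $\beta$, from $O(\alpha^{-2}\log(2/\beta))$ queries. Then $O(N\lambda)$ queries find a $\gamma$-correct set for $\psi$ with probability $1-\delta$.*

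*Proof.* While $n\ge4k$ arms remain, let round $r$ use

$$\alpha_r=(\gamma/8)(3/4)^r,\qquad\beta_r=\delta2^{-r}/(10k),$$

and keep the best $\lceil n/2\rceil$ estimates. Except with probability $(k+4)\beta_r$, the current top $k$ are estimated within $\alpha_r$ and at most $n/4$ estimates fail. The retained set then has $k$ correctly estimated arms, so it is a $2\alpha_r$-shortlist.

Finally, estimate every survivor within $\gamma/8$, each with failure probability $\delta/(8k)$. The errors sum to at most $\gamma$. The cost is $O\big(N\sum_r(8/9)^r(r+\lambda)+k\lambda\big)$. ∎

**Lemma 13 (Finishing).** *Suppose $\hat f$ takes values in $[-2,2]$ and, for some $t\in[-1,1]$,*

$$\hat f+t\le f^*+7\gamma\ \text{ on accurate arms},\qquad\hat f+t\ge f^*-7\gamma\ \text{ on }S^*.\tag{8}$$

*Then $O(N\lambda)$ judge queries find an $O(\gamma)$-correct set with probability $1-\delta$.*

*Proof.* Define

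$$\psi_i=\hat y_i+\hat f(i)-(2+8/\rho)(e_i-\rho/2)_+ .$$

This is a known Lipschitz function of the judge mean of arm $i$, so Lemma 12 applies using judges alone. When $e_i>\rho$, the penalty is at least $e_i+4$. Hence $\psi+t\le\mu+8\gamma$ everywhere. By (4), $\psi+t\ge\mu-8\gamma$ on $S^*$. A $\gamma$-correct set for $\psi$ is therefore a $17\gamma$-shortlist. ∎

**No gauge.** For each $i$, choose $f\in F$ defined at arms $1$ and $i$, and put $\hat f(i)=f(i)-f(1)$. Use zero if there is none. Lemma 7(1) gives (8) with $t=f^*(1)$. No anchors are needed.

### B.5 Shortlists of size $O(k)$

**Proposition 14.** *Without a peak, $O(N\lambda)$ judge queries and no anchors find an $O(\gamma)$-shortlist of size $O(k)$, except with probability $O(\delta)$.*

*Proof.* For a set $A$ meeting the domain of $f\in F$, let $i(f)$ maximize $\hat y+f$ on $A$. Let $D(f)$ contain the arms of $A$ where $f$ is undefined or $\hat y+f$ is within $2\gamma$ of that maximum.

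Suppose a list has $i(f_l)\notin D(f_j)$ for all $l\ne j$. Its values $\hat y_{i(f_j)}$ lie in an interval of length two. If the list has length $s\lceil2/\gamma\rceil$, then $s$ of these values lie within $\gamma$ of one another. This contradicts Lemma 7(2). Lemma 10 gives distributions $p_A$ with $p_A(D(f))\ge\kappa$, for a constant $\kappa>0$.

Start with $H=\varnothing$. Make $T=C(k+\ell)$ draws using $p_{A\setminus H}$ and $\beta=\kappa/8$, adding each returned arm to $H$. If $A\setminus H$ becomes empty, then $S^*\subseteq H$ and this stage is complete.

Apply the bound on $p_A$ to $f^\circ$. With conditional probability at least $\kappa$, a returned arm is unsound or has quality within $3\gamma$ of the best sound arm in $A\setminus H$. By Azuma's inequality and (6), at least $\kappa T/2\ge k$ returned arms are sound and have this property. Arms in $S^*\setminus H$ are sound and alive throughout. Hence $H$ is a $3\gamma$-shortlist.

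Refresh $H$. Remove from it a net for $p_A$, where $A$ is the part not yet removed. Do this $k$ times, or until nothing remains. By Lemma 9, each net contains an arm whose quality is at least that of every remaining arm minus $4\gamma$. Their union is the required shortlist. ∎

Without a sleeper, there is another useful witness distribution. Fix $g$ and $A$, and consider the $f\in F$ that exceed $g+\gamma$ somewhere in $A$. Let $i(f)$ be such an arm, and put

$$D(f)=\{i\in A:\ f(i)\text{ is undefined or }|f(i)-g(i)|>\eta\}.$$

Lemmas 7(3) and 10 give a distribution $p_{g,A}$ with

$$p_{g,A}(D(f))\ge s^{-2}\quad\text{for every such }f.\tag{9}$$

**Proposition 15.** *Without a sleeper, $O(N\lambda)$ judge queries and $O(\log N+\ell)$ anchors find an $O(\gamma)$-shortlist of size $O(k)$, except with probability $O(\delta)$.*

*Proof.* Take $n_0$ from Lemma 9 with $\kappa=1/10$, and put $K=10n_0k$. Let $\mathcal L(g,A)$ contain the $K$ arms of $A$ with largest $\hat y+g$, or all of $A$ if it is smaller.

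Run Lemma 11 with the equal mixture of $p_{g,A}$ and the uniform distribution on $\mathcal L(g,A)$. Use threshold $\min\{1/(2s^2),1/4\}$. If at most $K$ arms are alive at the end, return them, since they contain $S^*$.

Otherwise, let $\mathcal L_t=\mathcal L(g_t,A_t)$, and let $\theta_t$ be the minimum of $\hat y+g_t$ on it. By (9), each round satisfying (7) has two properties:

* Every arm of $S^*\setminus\mathcal L_t$ has quality at most $\theta_t+2\gamma$.
* At least $K/2$ arms of $\mathcal L_t$ have quality at least $\theta_t-2\gamma$.

Let $\theta$ be a median of the $\theta_t$. Let $w_i\le1$ be the fraction of lists containing $i$, so $\sum_iw_i=K$. Among rounds satisfying (7), at least $2T/5$ have $\theta_t\le\theta$, and at least $2T/5$ have $\theta_t\ge\theta$.

It follows that $H_0=\{i:w_i\ge2/5\}$ contains every arm of $S^*$ with quality above $\theta+2\gamma$. Also, arms with quality at least $\theta-2\gamma$ have total weight at least $K/5$.

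Refresh the support of $w$, which has at most $KT$ arms. Successively remove $k$ nets, each for the normalized remaining weights. They remove weight at most $n_0k=K/10$. At every step, at least a tenth of the remaining weight is therefore on arms with quality at least $\theta-2\gamma$. Each net contains an arm with quality at least $\theta-5\gamma$.

The nets and $H_0$ form a $7\gamma$-shortlist of size at most $26n_0k$. ∎

### B.6 Calibration

**Proposition 16.** *Assume no sleeper or impostor. On $n$ refreshed arms, $O(\log n+\ell)$ anchors estimate $f^*$ uniformly within $5\gamma$, except with probability $O(\delta)$. Without a step, $O(\ell)$ suffice.*

*Proof.* The absence of an impostor gives the analogue of (9) for downward deviations. Audit the equal mixture of the two distributions with threshold $1/(2s^2)$. At least nine tenths of the predictors are uniformly within $\gamma$ of $f^*$. So is their pointwise median.

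Without a step, Lemma 7(6) gives a $\gamma$-cover of the total members of $F$ with fewer than $s$ elements. For each pair of elements, choose an arm maximizing their difference. Read these arms within $\gamma$, and return a cover element within $2\gamma$ of all readings. The element closest to $f^*$ qualifies, and any two qualifying elements are within $4\gamma$. ∎

The next proposition avoids a union bound over arms. Its second-moment step adapts the majority-of-three analysis in [19].

**Proposition 17.** *Without a cube, $O(N\ell)$ anchors and $O(N\lambda)$ judge queries find an $O(\gamma)$-correct set, except with probability $O(\delta)$.*

*Proof.* For bounded $N$, anchor every arm. Otherwise, we construct a *run* that uses $O(N)$ queries and satisfies (8), with $t=0$, with probability at least $3/4$. The pointwise median of $O(\ell)$ independent runs then satisfies (8) with probability $1-\delta$. Lemma 13 finishes the proof.

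A *careful reading* has accuracy $\gamma$ and failure probability $N^{-2}$, and costs $O(\log N)$. Draw one in advance for each arm and pay only when it is used. Those with $e_i\le5\rho$ are all correct with probability $1-o(1)$.

*Rough fit.* Sample $\lceil N^{2/3}\rceil$ arms uniformly with replacement. Estimate their judge means afresh within $\rho$, each with failure probability $N^{-2}$. Keep those whose new estimate is within $4\rho$ of $z_i$. All sampled sound arms are kept, and all kept arms have $e_i\le5\rho$.

Read the kept arms carefully. From a fixed $\gamma$-cover of $F$, choose $g$ within $2\gamma$ of these readings. Define

$$P=\{\text{sound }i:|g(i)-f^*(i)|>3\gamma\},\qquad Q=\{\text{accurate }i:|g(i)-f^*(i)|>7\gamma\}.$$

The sample misses $P$. A union bound over the cover shows that $|P|\le\sqrt N$, except with probability $\exp(O(\log^2N)-N^{1/6})+o(1)$. Condition on these successes, on $g$, and on the careful readings.

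*Three passes.* Each pass has fresh counters and probes. An arm is *open* until it dies or survives $L$ probes. In the latter case it is *certified* and carefully read.

Condition on (5) in all three passes. This event involves only the probes of unsound arms. Certified arms are then sound. In each pass, at most $7N+\sqrt NL=O(N)$ probes fall on unsound arms or on $P$. Careful readings cost $O(1)$ per probe, since each follows $L$ probes.

*Sweeps.* A *$j$-sweep* treats each arm separately. It repeatedly probes the arm and takes a fresh reading with accuracy $\gamma$ and failure probability $1/4$. It stops when the arm closes, or when readings within $4\gamma$ of $g(i)$ outnumber the others by $j$.

A sound arm outside $P$ takes at most $2j$ steps in expectation, so the sweep costs $O(jN)$ in expectation. An arm in $Q$ remains open with probability at most $3^{-j}$. The arms of $Q$ are certified independently, each with probability at least $1-3^{-j}-3^{-u}\ge1/2$.

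*Repairs.* Each of the first two passes starts with a $1$-sweep. Let $F_0$ contain the members of $F$ that are defined, and within $\gamma$ of the careful readings, on all arms certified by that sweep. Thus $f^\circ\in F_0$.

Say that $h$ *explains* arm $i$ if $h(i)$ is defined and within $3\gamma$ of $g(i)$. While there is a nonempty set of open arms of which no $h\in F_0$ explains at least half, probe a uniform member of that set.

The function $f^\circ$ explains every sound arm outside $P$. Each such probe therefore falls on an unsound arm or on $P$ with probability above $1/2$. The loop has $O(N)$ expected steps.

*The arms missed by a repair.* Let $Z$ be the arms of $Q$ still open at the end. Fix a nonempty $U\subseteq Q$ and a $\gamma$-cover of $F$ on $U$.

If $|Z\cap U|\ge2m$, the stopping rule gives an $h\in F_0$ explaining at least $m$ of these arms. A cover element $h'$ for $h$ has $|h'-f^*|>3\gamma$ on those arms. It has $|h'-f^*|\le3\gamma$ on every arm of $U$ certified by the sweep.

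Hence the sweep certified no arm of $\{i\in U:|h'(i)-f^*(i)|>3\gamma\}$, a set of size at least $m$. A union bound over the cover gives

$$\mathbb P(|Z\cap U|\ge2m)\le\exp\big(C\log^2(2|U|)\big)\,2^{-m}.$$

Thus $\mathbb E|Z\cap U|=O(\log^2(2|U|))$.

Order the probabilities $\pi_i=\mathbb P(i\in Z)$ decreasingly. Taking $U$ to be the first $j$ arms gives $\pi_{(j)}=O(\log^2(2j)/j)$. The two repairs are independent and identically distributed, so

$$\mathbb E|Z_1\cap Z_2|=\sum_i\pi_i^2\le C_1$$

for a constant $C_1$.

*Output.* The third pass is a $j$-sweep with constant $j$ satisfying $3^{-j}C_1\le1/20$. With probability at least $19/20$, every arm of $Q$ closes in some pass.

Set $\hat f(i)=-1$ if arm $i$ died in any pass. Otherwise use its careful reading if it was certified, and $g(i)$ if it was not. If every arm of $Q$ closed and no arm of $S^*$ died, (8) holds.

Abort the run at twenty times its $O(N)$ bound on conditional expected cost. The total failure probability is at most $1/10+6\delta/100+o(1)<1/4$. ∎

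### B.7 Completing the approximate objective

With a cube, apply Lemma 12 to $\mu$ using anchors. Without a gauge, use Section B.4. With a sleeper but no cube, use Proposition 17.

In the remaining cases, obtain an $O(k)$-arm shortlist. Use Proposition 15 if there is a peak and Proposition 14 otherwise. If there is an impostor, apply Proposition 17 afresh to this smaller roster. If not, refresh it, apply Proposition 16, and return the top $k$ of $\hat y+\hat f$.

Every branch uses $O(N\lambda)$ judge queries and $O(R)$ anchors.

### B.8 Exact identification

From now on, $R$ is the rate for the exact objective. For $\Delta>0$, we construct a *trial* with the following guarantees:

* On every instance, it accepts a wrong set with probability at most $\delta$.
* If the gap is at least $\Delta$, it accepts the right set with probability at least $1-\delta$.
* It uses at most $C(\Delta)N\lambda$ judge queries and $C(\Delta)R$ anchors.

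**Proposal.** If there is a seesaw, or no gauge, use the approximate procedure with accuracy $\Delta/2$. Its rate is at most $R$.

Otherwise there is no peak. Use Proposition 14 to find a $\Delta/2$-shortlist, which contains $S^*$ when the gap is at least $\Delta$. Propose it if its size is $k$. If it is larger, refresh it with $\rho\le\Delta/4$. List the top-$k$ sets of those vectors $\hat y+f$, with $f\in F$ total, whose gap is at least $\Delta/2$. The list contains $S^*$.

The $k$th largest entries of these vectors lie in an interval of length two. If two such entries differ by at most $\Delta/4$ and the top-$k$ sets differ, the two functions are $\Delta/4$-incomparable. Lemma 7(5) therefore bounds the list size by a constant.

For each ordered pair $S,S'$ of distinct sets in the list, estimate one arm of $S\setminus S'$ within $\Delta/4$. Compare it with the arm chosen from $S'\setminus S$. The set $S^*$ wins all its comparisons. This takes $O(\ell)$ anchors.

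**Verification.** Given the proposal $S$, use the approximate procedure with target size one to find a $\Delta/10$-best arm $q\notin S$. Apply it to $-\mathcal B$ and the negated observations to find a $\Delta/10$-worst arm $p\in S$.

The first call uses $O(R)$ anchors. So does the second: a peak in $-\mathcal B$ gives a seesaw in $\mathcal B$, and a sleeper or cube in $-\mathcal B$ gives an impostor in $\mathcal B$. Its other terms are at most $\ell$ and require a gauge.

Estimate $\mu_p-\mu_q$ within $\Delta/10$. Use anchors if there is a gauge. Otherwise refresh these two arms and use Lemma 7(1). Accept if the estimate is at least $\Delta/2$.

When these subroutines succeed, acceptance implies $\min_S\mu-\max_{S^c}\mu\ge\Delta/5$. A correct proposal with gap at least $\Delta$ is accepted. Rescaling $\delta$ gives the stated trial.

**Unknown gap.** Choose $\Delta_t\to0$, nonincreasing from $\Delta_1=1$, so slowly that $C(\Delta_t)\le tC(1)$. Run independent trials with parameters $(\Delta_t,\delta2^{-t})$ until one accepts. The total error probability is at most $\delta$.

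Trial $t$ uses $O(t^2N\lambda)$ judge queries and $O(t^2R)$ anchors. On an instance with gap at least $\varepsilon$, every trial after some $t_0(\varepsilon)$ accepts with probability at least $1/2$. The expected budgets are therefore $O(N\lambda)$ and $O(R)$. Since $\varepsilon$ is arbitrary, the procedure stops almost surely whenever the gap is positive.

This proves Theorem 4 and, with Appendix A, equation (1). ∎

## C Bias Classes and Design Details

We verify Table 2, which also shows that all eight rates occur.

**Unbiased majority.** Here $f_b$ is the median of the coordinates of $d_b$, so there is no gauge.

**Known features.** The corrections form a bounded subset of a finite-dimensional space of bounded functions. They are therefore totally bounded in sup norm. Every pattern except the gauge would give arbitrarily large separated families. The loadings $W=0$ and $W=\mathbf 1v^\top$, for a suitable small $v$, give a gauge.

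**One monotone feature.** Thresholds give a step. The functions $\frac12\mathbb 1\{x>j\}+\frac12\mathbb 1\{x>2s+1-j\}$, $j\in[s]$, give a seesaw. Among three arms, one with the median descriptor is never a strict extremum. This excludes peaks and impostors.

**Unknown cutoff.** The triple $(-\frac12,\frac12,0)$ is a peak. Each function takes three fixed values and has intervals as level sets. An arm with the median descriptor cannot differ from two others that agree. This excludes sleepers and impostors.

**Unimodal bias.** The class contains the impostor of Example 2. Among three arms, one with the median descriptor cannot have strictly smallest bias. Hence there is no peak.

**Union.** The union of the last two classes has a peak and an impostor. In any approximate realization of a comb, half the vectors come from one class and form a smaller comb. A sleeper in the union would thus give one in a constituent class.

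**Two additive features.** Take each summand to have values in $[0,\frac12]$. On the descriptors $(i,-i)$, the bias $\frac12\mathbb 1\{x^{(1)}>j\}+\frac12\mathbb 1\{x^{(2)}>-j\}$ equals $\frac12$ except at $i=j$, where it is zero. This is a sleeper. Rounding each summand gives covers of size polynomial in the number of arms at any fixed accuracy. This excludes cubes.

**Two joint features.** The descriptors $(i,-i)$ are pairwise incomparable, so every binary assignment extends to a monotone function. This gives a cube.

**Unknown rank-one feature.** The biases $\phi(x)\mathbf 1$, with $\phi$ arbitrary on an infinite descriptor set, have zero disagreement and give a cube.

Corollary 5 follows from Table 1 and Theorem 3.

For Corollary 6, convexity and symmetry make the half-differences of a hidden family hidden. A step gives hidden thresholds, whose consecutive half-differences form a sleeper. The negative of an impostor is also a sleeper. A class without a sleeper therefore has no step, impostor, peak, or cube. Lemma 7(6) excludes a seesaw as well, leaving rate $0$ or $\ell$. With a sleeper, the rate is $N\ell$ or $N\lambda$. ∎
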